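# One Multiplier and Finitely Many Cuts: Second Order Conditions for Isoperimetric Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For optimal control problems with isoperimetric equality and inequality constraints, Becerril and Rosenblueth proved that a strict Mangasarian-Fromovitz type condition makes the second variation nonnegative on the critical cone. We remove that assumption at the price of cutting the time interval at finitely many instants. Suppose the multipliers of the maximum principle at a strong local minimizer span a space of dimension $d+1$. Then there are one nonzero multiplier and at most $d$ instants such that the second variation is nonnegative on every critical direction supported in a closed interval free of those instants. The case $d=0$ contains the earlier theorem. If every nonzero multiplier has a positive cost component, $\lfloor d/2\rfloor$ instants suffice on the critical subspace, and on the whole cone when it is a subspace or a half-space. If, in addition, the state is scalar, the number of instants is bounded by the rank of the linearized active isoperimetric constraints, whatever the value of $d$. All three bounds are attained.

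*Keywords:* Isoperimetric control problems, second order necessary conditions, nonunique multipliers, normality, conjugate points.

*Mathematics Subject Classification:* 49K15.

## 1. Introduction

In nonlinear programming, the strict Mangasarian-Fromovitz condition characterizes uniqueness of the Lagrange multiplier, and at a minimizer it makes the Hessian of the Lagrangian nonnegative on the critical cone [16]. When there are several multipliers, none of them need have this property, even under the ordinary Mangasarian-Fromovitz condition [6]. In this paper we show that, in optimal control, the time variable limits the extent of such a failure.

We study the fixed endpoint problem with isoperimetric equality and inequality constraints. Hestenes [14] obtained the second order condition for it under strong normality. Becerril and Rosenblueth [11, Theorem 5.10] reached the same conclusion under a strict Mangasarian-Fromovitz type condition. Their hypothesis is weaker, but it still forces the multiplier to be unique.

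Without uniqueness, the literature offers three kinds of substitutes. One may let the multiplier depend on the critical direction [12, 17, 20]. One may keep a single multiplier by imposing rank conditions or by requiring the multipliers to form a segment [5, 9, 13, 19]. Finally, one may settle for a multiplier whose second variation has bounded index on the critical subspace [2, 7, 8]. As noted by Jóźwikowski [22], an index bound allows one to divide the time interval into pieces on each of which the form is nonnegative on that subspace.

We estimate the number of division points directly. Let the multipliers of the maximum principle at a strong local minimizer span a space of dimension $d+1$. We prove the following.

- With no constraint qualification, $d$ points suffice for some nonzero multiplier, on the whole critical cone.
- If no nonzero multiplier has a vanishing cost component, $\lfloor d/2\rfloor$ points suffice on the critical subspace. This is at most half the number given by the index theorems just cited.
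- Under the same normality assumption and for a scalar state, there is a bound which does not depend on $d$.

Section 2 states the problem, the theorem of [11] and our main result. Section 3 gives a test for nonoptimality on which the proofs rest. The three bounds are proved in Sections 4, 5 and 6. Section 7 contains an application and shows that the bounds cannot be lowered. Section 8 relates the results and methods to earlier work.

## 2. The problem and the main result

Let $T=[t_0,t_1]$. A *process* is a pair $z=(x,u)$ with $x\colon T\to\mathbf R^n$ piecewise $C^1$ and $u\colon T\to\mathbf R^m$ piecewise continuous. Problem (P) consists in minimizing $I(z)=\int_T L(t,x,u)\,dt$ on the set $S$ of processes satisfying

$$\dot x=f(t,x,u),\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\quad I_\alpha(z)\le0\ (\alpha\in R),\quad I_\beta(z)=0\ (\beta\in Q).$$

Here $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$ and $I_\gamma(z)=b_\gamma+\int_T L_\gamma(t,x,u)\,dt$. The functions $f,L,L_\gamma$ are $C^2$ on $O\times\mathbf R^m$, with $O$ relatively open in $T\times\mathbf R^n$. As in [11], a process $z_0=(x_0,u_0)\in S$ *solves* (P) if it is a strong local minimizer, that is, if it minimizes $I$ among the elements of $S$ whose state is uniformly close to $x_0$.

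Fix $z_0\in S$. Inactive constraints have zero multipliers, do not enter the cones below, and are satisfied by all the comparison processes we construct. We therefore omit them from the notation and write as if $I_\gamma(z_0)=0$ for all $\gamma$.

Let $H=\langle p,f\rangle-\lambda_0L-\sum_1^q\lambda_\gamma L_\gamma$. For $\mu=(\lambda_0,\lambda,\kappa)\in\mathbf R^{1+q+n}$, let $p_\mu$ solve $\dot p=-H_x^*$ along $z_0$ with $p(t_1)=-\kappa$, where $*$ denotes transpose, and put

$$F_\mu(t,x,u):=-H(t,x,u,p_\mu(t),\lambda,\lambda_0)-\langle\dot p_\mu(t),x\rangle .$$

Then $F_\mu$ is linear in $\mu$, and $\partial_xF_\mu=0$ along $z_0$. We call $\mu$ *stationary* if also $\partial_uF_\mu=0$ along $z_0$. Let $2\Omega_\mu(t,\cdot)$ be the Hessian form of $F_\mu(t,\cdot)$ at $z_0(t)$. The second variation is

$$J''_\mu(w):=\int_T2\Omega_\mu(t,w(t))\,dt\qquad(w=(y,v)).$$

Let $A=f_x$ and $B=f_u$ along $z_0$, and denote by $I',I'_\gamma$ the first variations at $z_0$. Define

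$$\mathcal L:=\{\text{processes }(y,v)\mid \dot y=Ay+Bv,\ y(t_0)=y(t_1)=0\},$$
$$\mathcal C:=\{w\in\mathcal L\mid I'(w)\le0,\ I'_\alpha(w)\le0\ (\alpha\in R),\ I'_\beta(w)=0\ (\beta\in Q)\}.$$

We call $\mathcal C$ the *critical cone* and $\mathcal V:=\mathcal C\cap(-\mathcal C)$ the *critical subspace*. Integration by parts gives, for every $\mu$,

$$\int_T\partial_uF_\mu(t,z_0(t))\,v(t)\,dt=\lambda_0I'(w)+\sum_1^q\lambda_\gamma I'_\gamma(w)\qquad(w\in\mathcal L).\tag{1}$$

Suppose $\bar\mu=(1,\bar\lambda,\bar\kappa)$ is stationary and $\bar\lambda_\alpha\ge0$ $(\alpha\in R)$. By (1), $\mathcal C$ consists of the $w\in\mathcal L$ with $I'_\alpha(w)\le0$ for those $\alpha\in R$ with $\bar\lambda_\alpha=0$, and $I'_\gamma(w)=0$ for all other indices. This is the cone $\mathcal R_{S_1}(z_0)$ of [11].

In the terminology of that paper, $z_0$ is *normal relative to $S$* if zero is the only stationary vector $(0,\lambda,\kappa)$ with $\lambda_\alpha\ge0$ $(\alpha\in R)$. It is *normal relative to $S_1(\bar\lambda)$* if this remains true when the sign is prescribed only where $\bar\lambda_\alpha=0$. The latter is the strict Mangasarian-Fromovitz type condition.

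**Theorem 2.1** ([11, Theorem 5.10]). *Let $\bar\mu$ be as above. If $z_0$ solves* (P) *and is normal relative to $S_1(\bar\lambda)$, then $J''_{\bar\mu}\ge0$ on $\mathcal C$.*

Two definitions are needed to state our extension. Let $T'$ be the set of interior points of $T$ at which $u_0$ is continuous.

**Definition 2.2.** A vector $\mu$ is a *multiplier* if $\lambda_0\ge0$, $\lambda_\alpha\ge0$ $(\alpha\in R)$ and

$$F_\mu(t,x_0(t),a)\ge F_\mu(t,z_0(t))\qquad(t\in T',\ a\in\mathbf R^m).$$

The multipliers form a closed convex cone $\mathcal M$, and we set $d:=\dim\mathcal M-1$. We say that $z_0$ is *P-normal* if $\lambda_0>0$ for every nonzero $\mu\in\mathcal M$.

The displayed inequality is Pontryagin's maximum condition. It implies stationarity, so normality relative to $S$ implies P-normality. The converse is false (Example 7.1).

**Definition 2.3.** For a nonzero process $w$, let $[w]$ be the smallest closed interval outside which $w$ vanishes. For $\mathcal K\subset\mathcal L$, the *cut number* $c(\mu,\mathcal K)$ is the least cardinality of a finite set $\Theta\subset T$ such that

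$$J''_\mu(w)\ge0\quad\text{for all nonzero }w\in\mathcal K\text{ with }[w]\cap\Theta=\emptyset .$$

It is $\infty$ if there is no such set.

In particular, $c(\mu,\mathcal K)=0$ means that $J''_\mu\ge0$ on all of $\mathcal K$.

**Theorem 2.4.** *Let $z_0$ solve* (P). *Then $\mathcal M\ne\{0\}$ and*

**(a)** *some nonzero $\mu\in\mathcal M$ satisfies $c(\mu,\mathcal C)\le d$.*

*Assume also that $z_0$ is P-normal, and let $\mathcal W$ be a linear space with $\mathcal V\subset\mathcal W\subset\mathcal C\cup(-\mathcal C)$. Then*

**(b)** *some $\mu\in\mathcal M$ with $\lambda_0=1$ satisfies $c(\mu,\mathcal W)\le\lfloor d/2\rfloor$;*

**(c)** *if $n=1$ and $\rho$ is the codimension of $\mathcal W$ in $\mathcal L$, some $\mu\in\mathcal M$ with $\lambda_0=1$ satisfies $c(\mu,\mathcal L)\le\rho$.*

*None of these bounds can be lowered, for any value of $d$ or $\rho$, even among solutions which are normal relative to $S$.*

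Theorem 2.1 follows from (a). Indeed, let its hypotheses hold and let $\mu\in\mathcal M$. The vector $\mu-\lambda_0\bar\mu$ is stationary, has zero cost component, and has nonnegative entries at the indices $\alpha\in R$ with $\bar\lambda_\alpha=0$. It therefore vanishes. Thus $\mathcal M$ is the ray through $\bar\mu$, and $d=0$.

In (b) and (c) one may always take $\mathcal W=\mathcal V$, and then, by (1), $\rho$ is the rank of $I'_1,\dots,I'_q$ on $\mathcal L$. If $\mathcal C$ is a subspace or a half-space of a subspace, one may take $\mathcal W=\mathcal C\cup(-\mathcal C)$, so that (b) covers the whole cone. This happens, for instance, when some multiplier with $\lambda_0=1$ has $\lambda_\alpha=0$ for at most one $\alpha\in R$. The conclusion of (c) always covers the whole cone, since $\mathcal C\subset\mathcal L$.

## 3. A test for nonoptimality

The first lemma is Gallai's classical observation on intervals.

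**Lemma 3.1.** *We have $c(\mu,\mathcal K)>k$ if and only if there are $w_0,\dots,w_k\in\mathcal K$ with $J''_\mu(w_i)<0$ and $[w_0],\dots,[w_k]$ pairwise disjoint.*

*Proof:* Sufficiency is clear. Suppose there are no such processes, and consider finitely many intervals $[w]$ with $w\in\mathcal K$ and $J''_\mu(w)<0$. Select the smallest right endpoint, discard the intervals containing it, and repeat. The intervals whose endpoints were selected are disjoint, so at most $k$ points are selected, and they meet the whole finite family. The $k$-tuples meeting a given closed interval form a closed subset of $T^k$. By compactness, one $k$-tuple meets all the intervals. □

Let $\Sigma:=\{\mu\in\mathcal M\mid|\mu|=1\}$. At a solution, negative critical directions cannot be chosen continuously on $\Sigma$.

**Proposition 3.2.** *Let $z_0$ solve* (P). *Then $\Sigma\ne\emptyset$. Moreover, if $w_1,\dots,w_l\in\mathcal C$, the functions $\psi_i\colon\Sigma\to[0,\infty)$ are continuous, and $w_\mu:=\sum_i\psi_i(\mu)w_i$, then $J''_\mu(w_\mu)\ge0$ for some $\mu\in\Sigma$.*

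*Proof:* Suppose that $J''_\mu(w_\mu)<0$ for all $\mu\in\Sigma$. Extend the $\psi_i$ to nonnegative continuous functions on the closed unit ball of $\mathbf R^{1+q+n}$. If $\Sigma$ is empty, take $w_\mu\equiv0$. In either case $w_\mu=(y_\mu,v_\mu)\in\mathcal C$ on the ball. We shall construct a process in $S$ with lower cost.

For a control $u$ with trajectory $x$ starting at $\xi_0$, put

$$G(u):=\big(I(x,u)-I(z_0),\,I_1(x,u),\dots,I_q(x,u),\,x(t_1)-\xi_1\big).$$

The definition of $F_\nu$ gives, for every $\nu\in\mathbf R^{1+q+n}$,

$$\langle\nu,G(u)\rangle=\int_T\{F_\nu(t,x(t),u(t))-F_\nu(t,z_0(t))\}\,dt.\tag{2}$$

Let $G_1(w):=(I'(w),I'_1(w),\dots,I'_q(w),0)$, and define vectors $G_2(w)$ and $g(s,a)$ by

$$\langle\nu,G_2(w)\rangle=\tfrac12J''_\nu(w),\qquad\langle\nu,g(s,a)\rangle=F_\nu(s,x_0(s),a)-F_\nu(s,z_0(s))\qquad\text{for all }\nu .$$

A vector belongs to $\mathcal M$ exactly when it has nonnegative product with all the $g(s,a)$, $s\in T'$, and with the coordinate vectors $e_0$ and $e_\alpha$ $(\alpha\in R)$.

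The compact set of unit vectors $\mu$ with $\langle\mu,G_2(w_\mu)\rangle\ge0$ does not meet $\mathcal M$. Hence there are finitely many of the vectors just listed, say $g_1,\dots,g_h$, such that each $\mu$ in that set has $\langle\mu,g_j\rangle<0$ for some $j$. Number them so that $g_j=g(s_j,a_j)$ for $j\le h'$ and the others are coordinate vectors. Since $g(\cdot,a)$ is continuous on $T'$, we may assume that the $s_j$ are distinct. Put

$$\theta_j(\mu):=K\max\{0,-\langle\mu,g_j\rangle\},\qquad\Phi(\mu):=G_2(w_\mu)+\sum_{j=1}^h\theta_j(\mu)g_j+\delta e_0 .$$

Taking first $K$ large and then $\delta>0$ small, we have $\langle\mu,\Phi(\mu)\rangle<0$ whenever $|\mu|=1$.

For small $\epsilon>0$ and $|\mu|\le1$, let $u_{\epsilon\mu}$ equal $a_j$ on $[s_j,s_j+\epsilon^2\theta_j(\mu))$ for $j\le h'$, and $u_0+\epsilon v_\mu$ elsewhere. These controls are piecewise continuous, uniformly bounded, and continuous in $\mu$ for the $L^1$ norm. By Gronwall's inequality their trajectories exist on $T$, depend continuously on $\mu$, and equal $x_0+\epsilon y_\mu+O(\epsilon^2)$ uniformly in $t$ and $\mu$.

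Insert them in (2). The $j$-th short interval contributes $\epsilon^2\theta_j(\mu)\langle\nu,g_j\rangle+o(\epsilon^2)$. Since $\partial_xF_\nu=0$ along $z_0$, the integrand elsewhere is

$$\epsilon\,\partial_uF_\nu\,v_\mu+\epsilon^2\Omega_\nu(t,w_\mu)+o(\epsilon^2).$$

Integrating this expression over the short intervals as well changes the result only by $O(\epsilon^3)$. Using (1), we obtain

$$G(u_{\epsilon\mu})=\epsilon G_1(w_\mu)+\epsilon^2\Big(G_2(w_\mu)+\sum_{j\le h'}\theta_j(\mu)g_j+r_\epsilon(\mu)\Big),$$

where $r_\epsilon$ is continuous and tends uniformly to zero.

For small $\epsilon$, the field $\Phi+r_\epsilon$ points strictly inward on the unit sphere. By Brouwer's theorem it vanishes at some $\mu$ in the ball, and for this $\mu$,

$$G(u_{\epsilon\mu})=\epsilon G_1(w_\mu)-\epsilon^2\Big(\sum_{j>h'}\theta_j(\mu)g_j+\delta e_0\Big).$$

As $w_\mu\in\mathcal C$, the cost component is negative, the components indexed by $R$ are nonpositive, and the others are zero. This contradicts the optimality of $z_0$. □

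If $z_0$ is a P-normal solution, then $\Lambda:=\{\mu\in\mathcal M\mid\lambda_0=1\}$ is a nonempty compact convex set of dimension $d$. Constant functions $\psi_i$ give the familiar condition in which the multiplier depends on the direction (compare [12, 17, 20]).

**Corollary 3.3.** *If $z_0$ solves* (P) *and is P-normal, then $\max_{\mu\in\Lambda}J''_\mu(w)\ge0$ for all $w\in\mathcal C\cup(-\mathcal C)$.*

## 4. The critical cone without normality

Critical directions with disjoint supports can be added without leaving $\mathcal C$, and they are orthogonal for every $J''_\mu$. We use this to patch local choices of negative directions into a continuous one.

*Proof of Theorem 2.4(a):* By Proposition 3.2, $\mathcal M\ne\{0\}$. Suppose that $c(\mu,\mathcal C)>d$ for all $\mu\in\Sigma$. By Lemma 3.1, each $\mu$ has $d+1$ negative critical directions with disjoint intervals, and these remain negative for nearby multipliers.

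The set $\Sigma$ is a compact subset of a $d$-dimensional sphere. It therefore has a finite open cover $\{U_a\}$ with the following properties:

- no point lies in more than $d+1$ of the sets;
- to each $a$ corresponds a set $\mathcal D_a$ of $d+1$ elements of $\mathcal C$, with disjoint intervals, on which $J''_\mu<0$ for all $\mu\in U_a$.

Let $\{\varphi_a\}$ be a subordinate partition of unity.

Let $\sigma$ range over the nonempty sets of at most $d+1$ indices, and put $\mathcal D_\sigma:=\bigcup_{a\in\sigma}\mathcal D_a$. For $1\le j\le d+1$, let $\tau_j(\sigma)$ be the least $t$ such that $[t_0,t]$ contains $j$ disjoint intervals $[w]$ with $w\in\mathcal D_\sigma$. Set $\tau_0(\sigma):=-\infty$. These numbers increase with $j$ and do not increase when $\sigma$ is enlarged.

Among $j$ disjoint intervals realizing $\tau_j(\sigma)$, the last one begins after $\tau_{j-1}(\sigma)$. We can thus choose $w_\sigma\in\mathcal D_\sigma$ with

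$$[w_\sigma]\subset\big(\tau_{j-1}(\sigma),\tau_j(\sigma)\big],\qquad j=d+2-|\sigma| .$$

Let $\sigma\subsetneq\sigma'$, with corresponding indices $j>j'$. Then $\tau_{j'}(\sigma')\le\tau_{j'}(\sigma)\le\tau_{j-1}(\sigma)$. Hence $[w_{\sigma'}]$ lies strictly to the left of $[w_\sigma]$.

With the maximum over the empty set taken as zero, define

$$\psi_\sigma(\mu):=\max\Big\{0,\ \min_{a\in\sigma}\varphi_a(\mu)-\max_{a\notin\sigma}\varphi_a(\mu)\Big\}.$$

Fix $\mu\in\Sigma$. The sets $\sigma$ with $\psi_\sigma(\mu)>0$ are superlevel sets of $a\mapsto\varphi_a(\mu)$, so they are nested. There is at least one, namely the set of maximizers. For each of them $\mu\in\bigcap_{a\in\sigma}U_a$, so that $J''_\mu(w_\sigma)<0$. Since their intervals are disjoint,

$$J''_\mu\Big(\sum_\sigma\psi_\sigma(\mu)w_\sigma\Big)=\sum_\sigma\psi_\sigma(\mu)^2J''_\mu(w_\sigma)<0 .$$

This contradicts Proposition 3.2. □

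## 5. Normality halves the bound on subspaces

Let $\Delta_k$ be the simplex of all $\tau=(\tau_1,\dots,\tau_k)$ with

$$t_0=:\tau_0\le\tau_1\le\dots\le\tau_k\le\tau_{k+1}:=t_1,$$

and write $T_i(\tau):=[\tau_i,\tau_{i+1}]$. We use the Knaster-Kuratowski-Mazurkiewicz lemma in the following form.

**Lemma 5.1.** *If closed sets $Z_0,\dots,Z_k$ cover $\Delta_k$ and no point of $Z_i$ has $\tau_i=\tau_{i+1}$, then the sets have a common point.*

The factor one half arises because a multiple eigenvalue of a real symmetric matrix imposes two conditions. With $d$ parameters available, this cannot generically occur at a common level on more than $d/2$ pieces of $T$.

*Proof of Theorem 2.4(b):* Put $k=\lfloor d/2\rfloor$ and suppose that $c(\mu,\mathcal W)>k$ for all $\mu\in\Lambda$. We shall find one $w\in\mathcal W$ with $J''_\mu(w)<0$ for all $\mu\in\Lambda$, contrary to Corollary 3.3.

*Step 1: Reduction to finite dimension.* Give $\mathcal W$ the $L^2$ inner product. By Lemma 3.1 and compactness, there are $\eta>0$ and a finite dimensional space $Y\subset\mathcal W$ such that, for each $\mu\in\Lambda$, the space $Y$ contains $k+1$ unit vectors with disjoint intervals on which $J''_\mu\le-4\eta$. Choose $K$ so that the associated bilinear forms satisfy

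$$|J''_\mu(w,w')|\le K\int_T|w||w'|\,dt\qquad(\mu\in\Lambda).$$

Then fix $N>K+\eta$ so large that

$$2kK\sqrt{(K+\eta)/N}<\eta.\tag{3}$$

For $i=0,\dots,k$, consider the quadratic forms on $Y$

$$P_{i\tau}(w):=\int_{T\setminus T_i(\tau)}|w|^2dt,\qquad\Gamma_i(\mu,\tau):=J''_\mu+NP_{i\tau}+E_i ,$$

where the $E_i$ are forms of norm at most $\eta$, chosen in the next step. Since the elements of $Y$ are bounded functions, $P_{i\tau}$ is Lipschitz in $\tau$.

*Step 2: Choice of the $E_i$.* We claim that they can be chosen so that

$$\text{for no }(\mu,\tau)\in\Lambda\times\Delta_k\text{ do }\Gamma_0,\dots,\Gamma_k\text{ have a common multiple eigenvalue.}\tag{4}$$

This is trivial if $\dim Y=1$. Otherwise, let $s$ be the dimension of the space of quadratic forms on $Y$. The forms of nullity $j$ make up a manifold of codimension $j(j+1)/2$, which is at least $3$ when $j\ge2$. If (4) fails, then

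$$E_i=D_i+e\,\mathrm{Id}-J''_\mu-NP_{i\tau}\qquad(i=0,\dots,k)$$

for some real $e$, some $(\mu,\tau)$, and some forms $D_i$ of nullity at least two. The right side is locally Lipschitz in $(D_0,\dots,D_k,e,\mu,\tau)$. These parameters range over finitely many manifolds of dimension at most

$$(k+1)(s-3)+1+d+k=(k+1)s-(2k+2-d)<(k+1)s .$$

The tuples $(E_0,\dots,E_k)$ violating (4) therefore have measure zero, and the claim follows.

*Step 3: Choice of the partition.* Let $e(\mu,\tau)$ be the least of all the eigenvalues of $\Gamma_0,\dots,\Gamma_k$. It is continuous, and concave in $\mu$. Of the $k+1$ disjoint intervals in Step 1, one contains none of $\tau_1,\dots,\tau_k$ and so lies in some $T_i(\tau)$. Hence

$$e(\mu,\tau)\le-3\eta\qquad\text{on }\Lambda\times\Delta_k .$$

Take $\epsilon>0$ with $2\epsilon\langle\mu',\mu-\mu'\rangle\le\eta$ for all $\mu,\mu'\in\Lambda$. The strictly concave function $e(\cdot,\tau)-\epsilon|\cdot|^2$ has a unique maximizer $\mu(\tau)$ on $\Lambda$, which is continuous in $\tau$.

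Let $Z_i$ be the closed set of those $\tau$ for which $e(\mu(\tau),\tau)$ is a multiple eigenvalue of $\Gamma_i(\mu(\tau),\tau)$. If $\tau_i=\tau_{i+1}$, then $P_{i\tau}=\mathrm{Id}$ and $\Gamma_i$ is positive definite, so $\tau\notin Z_i$. By (4), the $Z_i$ have no common point. Lemma 5.1 provides a $\tau$ which belongs to none of them.

*Step 4: A common negative direction.* Fix this $\tau$, and put $\mu^*=\mu(\tau)$ and $e^*=e(\mu^*,\tau)$. Let $\mathcal I$ be the nonempty set of indices for which $e^*$ is an eigenvalue of $\Gamma_i(\mu^*,\tau)$. For $i\in\mathcal I$ it is the least eigenvalue, and it is simple. Let $w_i$ be a unit eigenvector. From $\Gamma_i(\mu^*,\tau)(w_i)=e^*\le-3\eta$ we get

$$J''_{\mu^*}(w_i)\le-2\eta,\qquad P_{i\tau}(w_i)\le(K+\eta)/N.\tag{5}$$

By the formula for the derivative of a simple eigenvalue, the one-sided derivative of $e(\cdot,\tau)$ at $\mu^*$ in the direction $\mu-\mu^*$ equals

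$$\min_{i\in\mathcal I}\{J''_\mu(w_i)-J''_{\mu^*}(w_i)\}.$$

For $\mu\in\Lambda$, the maximality of $\mu^*$ bounds this by $2\epsilon\langle\mu^*,\mu-\mu^*\rangle\le\eta$. Thus $\min_{i\in\mathcal I}J''_\mu(w_i)\le-\eta$ on $\Lambda$. The minimax theorem yields weights $\theta_i\ge0$, with sum one, such that

$$\sum_{i\in\mathcal I}\theta_iJ''_\mu(w_i)\le-\eta\qquad(\mu\in\Lambda).$$

For $i\ne j$, split $T$ into $T_i(\tau)$ and its complement. By (5),

$$\int_T|w_i||w_j|\,dt\le P_{i\tau}(w_i)^{1/2}+P_{j\tau}(w_j)^{1/2}\le2\sqrt{(K+\eta)/N}.$$

Let $w:=\sum_i\sqrt{\theta_i}\,w_i\in\mathcal W$. Since $\sum_{i\ne j}\sqrt{\theta_i\theta_j}\le k$, inequality (3) gives

$$J''_\mu(w)\le-\eta+2kK\sqrt{(K+\eta)/N}<0\qquad(\mu\in\Lambda),$$

as required. □

## 6. The scalar case

When $n=1$, several variations can be merged into one whose second variation does not exceed the sum of theirs, for all multipliers at once. Changes of sign then restore the linearized isoperimetric constraints.

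*Proof of Theorem 2.4(c):* Suppose that $c(\mu,\mathcal L)>\rho$ for all $\mu\in\Lambda$, and fix $\tau\in\Delta_\rho$. Each $\mu$ has a negative direction in $\mathcal L$ whose interval avoids $\tau_1,\dots,\tau_\rho$. By compactness, the minimax theorem and a rescaling, there are finitely many such directions whose second variations have a negative sum for every $\mu\in\Lambda$. Their intervals are closed, so the same directions serve for all nearby $\tau$.

Taking square roots of a partition of unity on $\Delta_\rho$, we obtain finitely many $w_a=(y_a,v_a)\in\mathcal L$ and continuous functions $\chi_a\ge0$ on $\Delta_\rho$ such that

$$\sum_a\chi_a(\tau)^2J''_\mu(w_a)<0\quad(\mu\in\Lambda),\qquad\chi_a(\tau)y_a(\tau_i)=0\quad(i=0,\dots,\rho+1).\tag{6}$$

Define $w_\tau=(y_\tau,v_\tau)$ by

$$y_\tau:=\Big(\sum_a\chi_a^2y_a^2\Big)^{1/2},\qquad v_\tau:=\sum_ac_a\chi_av_a,$$

where $c_a:=\chi_ay_a/y_\tau$ at points with $y_\tau>0$, and $c_a:=0$ elsewhere. The function $y_\tau$ is Lipschitz and vanishes at every $\tau_i$, and $v_\tau$ is bounded and measurable. We have $\dot y_\tau=Ay_\tau+Bv_\tau$ almost everywhere. Where $y_\tau>0$ this follows by differentiation, and almost everywhere on $\{y_\tau=0\}$ both sides vanish.

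At each $t$ we have $w_\tau=\sum_ac_a\chi_aw_a$, and either $\sum_ac_a^2=1$ or all the $c_a$ are zero. Expanding the quadratic form gives

$$\sum_a\Omega_\mu(t,\chi_aw_a)=\Omega_\mu(t,w_\tau)+\sum_a\Omega_\mu(t,\chi_aw_a-c_aw_\tau).$$

The state component of $\chi_aw_a-c_aw_\tau$ is zero, and the maximum condition implies $\Omega_\mu(t,0,v)\ge0$ for all $v$. Hence, by (6),

$$J''_\mu(w_\tau)<0\qquad(\mu\in\Lambda,\ \tau\in\Delta_\rho).\tag{7}$$

For fixed $t$, the value $w_\tau(t)$ is continuous in $\tau$. This needs checking only where $y_\tau(t)=0$. There, a term of $v_\tau(t)$ with $y_a(t)=0$ vanishes for all $\tau$, and a term with $y_a(t)\ne0$ has $\chi_a(\tau)=0$ while $|c_a|\le1$. By bounded convergence, $\tau\mapsto w_\tau$ is continuous into $L^2$.

Since $\mathcal W\supset\mathcal V$, we have $\mathcal W=\{w\in\mathcal L\mid\ell(w)=0\}$, where $\ell$ takes values in $\mathbf R^\rho$ and its components are linear combinations of $I'$ and the $I'_\gamma$. For a unit vector $s=(s_0,\dots,s_\rho)$, define $\tau(s)$ by $\tau_{i+1}-\tau_i=s_i^2(t_1-t_0)$, and put

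$$\hat w_s:=(\operatorname{sgn}s_i)\,w_{\tau(s)}\quad\text{on }T_i(\tau(s)).$$

Because $y_\tau$ vanishes at the $\tau_i$, the pair $\hat w_s$ satisfies the linearized equation and the endpoint conditions. It also satisfies (7). The map $s\mapsto\ell(\hat w_s)$ is continuous and odd, so by the Borsuk-Ulam theorem $\ell(\hat w_s)=0$ for some $s$.

It remains to make the control piecewise continuous. Solving the linearized equation from $y(t_0)=0$ defines a continuous linear map $v\mapsto(y(t_1),\ell(y,v))$ from $L^2$ to $\mathbf R^{1+\rho}$. Continuous controls are dense in $L^2$, so they have the same image under this map and are dense in its kernel. Therefore $\hat w_s$ is an $L^2$ limit of elements of $\mathcal W$. As $\Lambda$ is compact, one of them has $J''_\mu<0$ for all $\mu\in\Lambda$, contrary to Corollary 3.3. □

**Note 6.1.** Let $m=n=1$ and $f=u$, and suppose the multiplier in (c) satisfies the strengthened Legendre condition. Then its ordinary Jacobi equation has at most $\rho$ points conjugate to $t_0$ in $(t_0,t_1)$. Otherwise, by continuous dependence of conjugate points on the initial time, there would be $\rho+1$ disjoint closed intervals each supporting a negative direction in $\mathcal L$. Thus the classical count, valid for a unique multiplier, holds for some multiplier whatever the value of $d$.

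## 7. Examples

In all the examples the endpoint values are zero and $z_0\equiv(0,0)$. The first lies outside the scope of Theorem 2.1, and Theorem 2.4 decides it completely.

**Example 7.1.** Let $T=[0,1]$, $n=m=1$, $r\ge1$ and $k_0,\dots,k_r\in C^2(T)$. Minimize $\int_T\{u^2+u^4-k_0x^2\}dt$ subject to $\dot x=u$ and

$$\int_T\{k_\alpha x^2-u^4\}\,dt\le0\qquad(\alpha=1,\dots,r).$$

All first variations vanish, so $z_0$ is not normal relative to $S$, and $\mathcal C=\mathcal V=\mathcal L$. We have

$$F_\mu(t,0,a)=\kappa a+\lambda_0a^2+\Big(\lambda_0-\sum_{\alpha=1}^r\lambda_\alpha\Big)a^4 .$$

Hence $\mathcal M$ is given by $\kappa=0$, $\lambda_\alpha\ge0$ and $\sum_1^r\lambda_\alpha\le\lambda_0$. So $z_0$ is P-normal, $d=r$ and $\rho=0$. By Theorem 2.4(c), if $z_0$ solves the problem, there are $\lambda_1,\dots,\lambda_r\ge0$ with sum at most one such that

$$\int_T\Big\{\dot y^2+\Big(\sum_{\alpha=1}^r\lambda_\alpha k_\alpha-k_0\Big)y^2\Big\}dt\ge0\qquad\text{whenever }y(0)=y(1)=0 .$$

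Conversely, this condition gives $I\ge I+\sum_1^r\lambda_\alpha I_\alpha\ge0$ on $S$. It is therefore necessary and sufficient for optimality, for every $r$.

The remaining examples prove the last assertion of Theorem 2.4. A bound equal to zero needs no example.

The next two share a construction with $n=m=2$. Take disjoint nondegenerate closed intervals $K_0,\dots,K_l$ in the interior of $T$, and a smooth $b\ge0$ vanishing exactly on their union. Let $\dot x=b(t)u$. Then $x$ has a constant value $\zeta_i\in\mathbf R^2$ on $K_i$, and these values are arbitrary. If $\beta_i$ is smooth, supported in $K_i$ and of integral one, then

$$\sum_ih_i(\zeta_i)=\int_T\sum_i\beta_i(t)h_i(x(t))\,dt .$$

Thus every program in $\zeta_0,\dots,\zeta_l$ whose functions are smooth sums of this kind is a problem (P).

Stationarity forces $p_\mu=0$ off the $K_i$. By the adjoint equation, it is equivalent to $\kappa=0$ together with the vanishing at the origin of the gradient of the program's Lagrangian. Consequently $\mathcal M$ is the Fritz John cone of the program, and $J''_\mu$ is the Hessian of its Lagrangian evaluated at the values of $y$ on the $K_i$. A variation of $\zeta_i$ alone can be realized in an arbitrarily small neighborhood of $K_i$.

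**Example 7.2** (the bound in (a)). Let $d\ge1$ and

$$h_1(a,b)=(b-a)(b+2a),\qquad h_2(a,b)=(a-b)(a+2b).$$

Denote by $s_i$ the first coordinate of $\zeta_{d+i}$. Minimize $\sum_1^ds_i$ subject to

$$h_1(\zeta_i)\le s_i,\qquad h_2(\zeta_i)\le s_i,\qquad\zeta_i\in[0,\infty)^2\qquad(i=1,\dots,d).$$

Since $\max\{h_1,h_2\}\ge0$ on the quadrant, the origin is a solution. The multipliers of the sign constraints vanish, and the others are restricted only by nonnegativity and $\lambda_{i1}+\lambda_{i2}=\lambda_0$. So $z_0$ is normal relative to $S$, and $\dim\mathcal M=d+1$.

The critical cone is given by $s_i=0$ and $\zeta_i\in[0,\infty)^2$. The values of $\lambda_{i1}h_1+\lambda_{i2}h_2$ at $(1,0)$ and $(0,1)$ add up to $-\lambda_0$. Every nonzero multiplier thus has a negative critical direction near each of $K_1,\dots,K_d$, and $c(\mu,\mathcal C)\ge d$.

**Example 7.3** (the bound in (b)). Let $d\ge2$ and $k=\lfloor d/2\rfloor$. Write $\zeta_0=(s,s')$ and regard $\zeta_1,\dots,\zeta_k$ as complex numbers. Let $h(\zeta)\in\mathbf R^d$ be $(\zeta_1^2,\dots,\zeta_k^2)$, with the extra coordinate $(s')^2$ if $d$ is odd. Let $a_1,\dots,a_{d+1}$ be the vertices of a simplex containing the ball of radius $\sqrt k$ about the origin of $\mathbf R^d$. Minimize $s$ subject to

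$$\langle a_\alpha,h(\zeta)\rangle-\sum_{i=1}^k|\zeta_i|^2\le s\qquad(\alpha=1,\dots,d+1).$$

The origin is a solution, because

$$\max_\alpha\langle a_\alpha,h(\zeta)\rangle\ge\sqrt k\,|h(\zeta)|\ge\sum_1^k|\zeta_i|^2 .$$

The multipliers are given by $\lambda_\alpha\ge0$ and $\sum_1^{d+1}\lambda_\alpha=\lambda_0$. Again $z_0$ is normal relative to $S$, and $\dim\mathcal M=d+1$. Here $\mathcal C=\mathcal V$ is the hyperplane $s=0$.

For $1\le i\le k$, the values of the Lagrangian at $\zeta_i=1$ and $\zeta_i=\sqrt{-1}$, the other variables being zero, add up to $-2\lambda_0$. Therefore $c(\mu,\mathcal V)\ge k$ for every nonzero multiplier. Since $\rho=1$ and $k$ is arbitrary, the example also shows that (c) fails for $n=2$.

In both examples one may add a small multiple of $|u|^2$ to $L$ without changing these conclusions. The strengthened Legendre condition therefore does not improve the bounds.

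**Example 7.4** (the bound in (c)). Let $\rho\ge1$ and $T=[0,(\rho+1)\pi]$. Minimize $\int_T\{u^2-x^2\}dt$ subject to $\dot x=u$ and

$$\int_Tx(t)\sin\frac{jt}{\rho+1}\,dt=0\qquad(j=1,\dots,\rho).$$

A sine expansion shows that $z_0$ is a solution. The only stationary vectors are the multiples of $(1,0,0)$, and $\mathcal C=\mathcal V$ has codimension $\rho$. Fewer than $\rho$ points leave a gap longer than $\pi$, and such a gap supports a function with $\int\{\dot y^2-y^2\}dt<0$. Hence $c(\mu,\mathcal L)\ge\rho$ for every nonzero multiplier.

## 8. Comparison with other works

The closest results are the index theorems. Let $d_0$ be the dimension of the space of stationary vectors with $\lambda_0=0$, so that $d\le d_0$. The theorems of Arutyunov [7] (see also [8]) and of Agrachev and Sarychev [2] provide a Lagrange multiplier whose second variation has index at most $d_0$ on the critical subspace. Agrachev and Motta [1] have recently used a bound of this kind for piecewise regular extremals. By Lemma 3.1 the cut number on a subspace does not exceed the index, so these theorems give $d_0$ cuts on $\mathcal V$. For abnormal sub-Riemannian minimizers, that consequence is stated by Jóźwikowski [22, Lemma 3.2].

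Theorem 2.4 goes further in three respects.

- Part (a) concerns the whole cone, with no dependence on the number of inequalities defining it. An index bound passes from $\mathcal V$ to the span of $\mathcal C$ only after adding the codimension of $\mathcal V$ in that span. In Example 7.2 all the second variations vanish on $\mathcal V$, and yet $d$ cuts are needed on $\mathcal C$.
- For P-normal solutions, part (b) replaces $d_0$ cuts by the optimal number $\lfloor d/2\rfloor$. It bounds the cut number, and we make no corresponding claim about the index.
- For P-normal solutions with a scalar state, part (c) is independent of $d$ and $d_0$. In Example 7.1 the cited theorems allow index $r$, whereas we obtain index zero.

The smallest values of $d$ correspond to known facts. For $d=0$, the conclusion amounts to the condition in Pontryagin form of [12], which is proved there for measurable controls. For $d=1$, part (b) is the analogue of the theorem of Baccari and Trad [9], based on Yuan's lemma [23]. Example 7.3 repeats, on several time intervals, the mechanism of the counterexample in [6].

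The results of [5, 13, 19] obtain a single multiplier in nonlinear programming from rank hypotheses, and some of those in [5] hold for every multiplier. They neither contain our theorem nor follow from it. We assume no rank condition, but for $d>0$ we assert only that a suitable multiplier exists, and it may differ between (a), (b) and (c).

Several tools come from elsewhere. Proposition 3.2 uses the classical combination of needle variations and Brouwer's theorem. The choice of disjoint representatives in Section 4 follows the idea of the topological Hall theorems of Aharoni and Haxell [4] and Aharoni, Berger and Ziv [3], and is akin to the colorful Helly theorem [10]. Counting multiplicities at an optimal eigenvalue, as in Section 5, is standard in semidefinite programming [21]. Section 6 combines the convexity inequality for gradients [18, Theorem 7.8] with the sign-changing device of Hobby and Rice [15].
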